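# The Maximal Activation Is Unavoidable: Lower Bounds for Exact and Approximate Regret-Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret-matching is the usual learning rule inside large game solvers, where its inputs are often replaced by estimates. The known guarantees for exact and approximate $(\Phi,f)$-regret-matching with a polynomial link grow with the maximal activation of $\Phi$. For swap regret over $n$ actions this is about $n^n$, although all swap regrets are determined by only $n^2$ numbers. This paper shows that the algorithms really pay this price. With the standard ReLU link, the worst-case swap regret over long horizons is $\Theta(\sqrt{n^nT})$. Estimates accurate to within $n^{-n}T$ can leave regret linear in $T$, whereas the exponential link needs only inverse-polynomial accuracy. We give corresponding lower bounds for every polynomial link, and a constant reward function that the algorithm fails to learn for exponentially many rounds. The same method shows that the internal regret bound $\sqrt{(n-1)T}$ for Hart and Mas-Colell's fixed-point procedure is asymptotically exact, including its constant.

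## 1 Introduction

Large imperfect-information games are commonly solved with Counterfactual Regret Minimization (CFR) [1], which runs regret-matching [2] at every decision point. When the regrets do not fit in memory, a function approximator supplies estimates of them [3, 4].

D'Orazio, Morrill, and Wright [5] bounded the cost of such estimates for the $(\Phi,f)$-regret-matching algorithms of Greenwald, Li, and Marks [6], a family that builds on potential-based forecasting [7]. Their bounds cover external, internal, and swap regret, and they leave open which link function $f$ tolerates errors better. In experiments with external regret, the answer depends on the size of the error [8].

For polynomial links, these bounds contain the *maximal activation* $\mu(\Phi)$. The resulting swap regret bound for the standard link is about $\sqrt{n^nT}$. There is good reason to suspect the analysis. It replaces the largest of $n^n$ regrets by their norm, and those regrets are strongly correlated, since they lie in a space of dimension less than $n^2$.

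We show that an adversary can make this step lossless. In time polynomial in $n$ and linear in the scale of the regrets, it can move almost the whole norm onto one coordinate. This holds for every $\Phi$ between the internal and the swap transformations. As a result:

- The swap regret bound for the standard link is tight up to an absolute constant, and the factor $n^{n/p}$ is necessary for every polynomial link.
- The internal regret bound for the standard link is tight with its constant.
- For swap regret, the polynomial and exponential links differ superexponentially in the estimation accuracy they need.

Earlier swap regret lower bounds apply to all learners [9, 10, 11, 12], so they cannot exceed the achievable rate $O(\sqrt{nT\ln n})$ [9]. We know of no earlier lower bound in terms of $\mu(\Phi)$ for internal or swap regret-matching. Anagnostides et al. [13] show that external regret-matching can need $n^{\Omega(n)}$ rounds to reach a Nash equilibrium of a potential game, but there the regret itself stays small.

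Two of our ingredients are known. That convex potentials do not decrease underlies the lower bounds of Gofer and Mansour [14], and a version for regret-matching$^+$ is used in [13]. Holding rewards fixed over blocks is standard for delayed feedback [15]. The main new ingredient is the conversion of the potential into regret.

## 2 Preliminaries

We follow the notation of [5, 6]. An online decision problem (ODP) has actions $A=\{0,1,\dots,m\}$, where $n=m+1\ge3$, and rewards in $[0,1]$. In round $t$ the learner selects $q_t\in\Delta(A)$ as a function of the history. An adversary selects $r_t:A\to[0,1]$, knowing the history, the learning algorithm, and the horizon $T$.

Regret is charged according to a weight vector $w_t\in\Delta(A)$. Given the history, $w_t$ has mean $q_t$ and is independent of $r_t$. The model of [5] uses *sampled* regrets, where $w_t=\delta_{a_t}$ and $a_t\sim q_t$. CFR uses *expected* regrets, where $w_t=q_t$. General weights will also let us treat stale estimates.

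### 2.1 Action Transformations

We identify $\Phi_{SWAP}$ with the $n^n$ maps $\phi:A\to A$. The subset $\Phi_{INT}$ consists of the identity and the maps $\phi^{(a,b)}$ that send $a$ to $b$ and fix everything else. Throughout, $\Phi_{INT}\subseteq\Phi\subseteq\Phi_{SWAP}$. The maximal activation is $\mu(\Phi)=\max_a|\{\phi\in\Phi:\phi(a)\ne a\}|$, so
$$\mu(\Phi_{INT})=n-1,\qquad \mu(\Phi_{SWAP})=n^n-n^{n-1}.$$

### 2.2 Regret

The pairwise regrets and the cumulative $\phi$-regrets are
$$P_t(a,b)=\sum_{s\le t}w_s(a)\big(r_s(b)-r_s(a)\big),\qquad R^\phi_t=\sum_aP_t(a,\phi(a)).$$
We write $R_t=(R^\phi_t)_{\phi\in\Phi}$. The internal regret is $I_t=\max_{a,b}P_t(a,b)$. Since $0\le I_t\le\max_{\phi\in\Phi}R_t^\phi$, a lower bound on $I_t$ is also a lower bound on $\Phi$-regret.

## 3 Reversing the Regret-Matching Analysis

Given a link $f$ and an estimate $\tilde R_{t-1}$, let $Y=f(\tilde R_{t-1})$. An approximate $(\Phi,f)$-regret-matching algorithm plays a stationary distribution of
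$$M(a,b)=\sum_{\phi:\,\phi(a)=b}Y^\phi\big/\|Y\|_1,$$
and plays arbitrarily if $Y=0$. It is *exact* if $\tilde R=R$. Our results for exact algorithms hold however the arbitrary choices, and the choices among stationary distributions, are made.

The polynomial link is $f(x)_i=(x_i^+)^{p-1}$ with $p>1$, and $p=2$ is the standard ReLU link. The exponential link is $f(x)_i=e^{\eta x_i}$. For sampled regrets, Theorems 3–5 of [5] bound $\mathbb E\max_\phi R^\phi_T$ by
$$\big(\mu(\Phi)T+2E\big)^{1/p}\qquad(1<p\le2),\tag{1}$$
$$\big((p-1)\mu(\Phi)^{2/p}T+2E\big)^{1/2}\qquad(p>2),\tag{2}$$
$$\eta^{-1}\ln|\Phi|+\eta T/2+2E\qquad(\text{exponential}).\tag{3}$$
Here $E=\mathbb E\sum_{t<T}\|g(R_t)-g(\tilde R_t)\|_1$, where $g$ is the gradient of $\|x^+\|_p^p$, of $\|x^+\|_p^2$, and of $\eta^{-1}\ln\sum_ie^{\eta x_i}$, respectively. The proofs of (1) and (2) in fact bound the expectation of
$$Z_T=\|R_T^+\|_p.$$

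For an exact algorithm the Blackwell condition holds with equality [6]. Apart from sampling noise, the learner therefore cannot lower its potential.

**Theorem 1.** *For the polynomial link let $G(x)=\|x^+\|_p$ and $\ell=\mu(\Phi)^{1/p}$. For the exponential link let $G(x)=\eta^{-1}\ln\sum_ie^{\eta x_i}$ and $\ell=1$. Fix an exact algorithm, the history up to time $t_0$, and a stopping time $\tau\in[t_0,t_0+N]$. For every $\theta>0$, with probability at least $1-\theta$,*
$$G(R_\tau)\ge G(R_{t_0})-\ell\sqrt{N/\theta}.$$
*With expected regrets, $G(R_t)$ is nondecreasing.*

We next describe states in which a single transformation must carry the potential. Call a pair $(a,b)$ *blocked* if $b<a$ and $(a,b)\ne(m,0)$. Call $\phi$ blocked if some pair $(a,\phi(a))$ is blocked.

**Definition 1 (Bottleneck).** *Time $t$ is an $(S,\theta)$-bottleneck if $R_t^\phi\le-S$ for every blocked $\phi$, and $q=q_{t+1}$ satisfies*
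$$q(a)\ge\max\Big\{\frac1{2n},\ \frac n\theta\,q(m)\Big\}\qquad\text{for all }a\ne m.$$

Every cycle of unblocked moves uses the move $m\to0$. If $q$ is stationary and $q(m)$ is small, then every other move must have a small rate. Nearly all link output must therefore lie on $\phi^{(m,0)}$ and the identity. Any learner whose internal regret stays small can be driven to such a state.

**Theorem 2.** *Let $S$ be a positive integer, $\theta\in(0,1/4]$, and $N=10^4n^6S/\theta^4$. Suppose $|P_{t_0}(a,b)|\le S$ for all $a,b$. For any learning algorithm there are an adversary and a stopping time $\tau\in[t_0,t_0+N]$ such that, with probability at least $1-\theta$, either $I_\tau\ge S$ or $\tau$ is an $(S,\theta)$-bottleneck.*

Together, the two theorems convert the norm into regret.

**Corollary 1.** *In the setting of Theorem 2, suppose the algorithm is exact $(\Phi,f)$-regret-matching with a polynomial link. For any $T\ge t_0+N$, the adversary can ensure with probability at least $1-2\theta$ that*
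$$I_T\ge\min\Big\{S,\ (1-\theta)\big(Z_{t_0}-\mu(\Phi)^{1/p}\sqrt{N/\theta}\big)\Big\}.$$

## 4 Lower Bounds

Below, $c$ and $C$ are positive absolute constants. We have not optimized them or the fixed powers of $n$.

### 4.1 Polynomial Link

Our main result concerns swap regret.

**Theorem 3.** *Let $p>1$ and $T\ge Cn^{15}$. Suppose $\|w_t\|_2^2\ge v$ always, where $v\in[1/n,1]$. Against any exact $(\Phi_{SWAP},f)$-regret-matching algorithm with the polynomial link, some adversary forces*
$$\mathbb E\,I_T\ \ge\ c\,\min\big\{T/n^7,\ n^{n/p}\sqrt{vT}\big\}.$$

One may take $v=1$ for sampled regrets and $v=1/n$ for expected regrets. For $p=2$ and sampled regrets, Theorem 3 matches (1): the worst-case swap regret is
$$\Theta\big(\sqrt{n^nT}\big)\qquad\text{for all }T\ge Cn^{n+14}.$$
Even the internal regret is this large. For $p>2$ and long horizons, the theorem matches (2) within a factor $O(\sqrt p)$. A guarantee of the form $\mathrm{poly}(n)\sqrt T$ thus requires $p=\Omega(n)$.

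For $p<2$, the slower rate in (1) is also real. The next bound is within a factor $O(n^{2/p})$ of it.

**Theorem 4.** *Let $1<p\le2$ and use sampled regrets. Against any exact $(\Phi_{SWAP},f)$-regret-matching algorithm with the polynomial link, and for all sufficiently large $T$, some adversary forces $\mathbb E\,I_T\ge c\,(n^{n-2}T)^{1/p}$.*

We now turn to estimates. Consider a perfect regressor that is refit every $D$ rounds, so that $\tilde R_t=R_{D\lfloor t/D\rfloor}$, with the learner keeping its distribution between refits. Over $T=KD$ rounds there are $K$ fits, and every coordinate of every estimate is within $T/K$ of the truth.

**Corollary 2.** *Use this estimator with sampled regrets, $\Phi_{SWAP}$, and the polynomial link. For every $D\ge1$ and $K\ge Cn^{15}$, some adversary forces*
$$\frac1T\,\mathbb E\,I_T\ \ge\ c\,\min\Big\{n^{-7},\ \frac{n^{n/p}}{\sqrt{K\min\{D,n\}}}\Big\}.$$

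For $p=2$ we have $E\le2n^nT(D-1)$, so (1) bounds the average regret by $2\sqrt{n^n/K}$. For large $K$, the error term in (1) is therefore tight within $O(\sqrt n)$. For large $n$, taking $K=n^n$ gives errors below $n^{-n}T$ and average regret at least $cn^{-7}$, at arbitrarily long horizons.

An exponential slowdown needs neither an adaptive adversary nor sampling noise.

**Theorem 5.** *Let $n$ be even. In every round, let $r_t=r$ be the indicator of the same $n/2$ actions. Run exact $(\Phi_{SWAP},f)$-regret-matching with the polynomial link, expected regrets, and uniform $q_1$. At every time $t\ge1$, the average external regret is at least*
$$\frac12-\sqrt{\frac{p\ln(7t\sqrt n)}{n}}.$$

Uniformly random play has average regret $1/2$ here. The same trajectory arises in self-play in the zero-sum game with payoff $r(a)-r(b)$. In that game both average strategies remain exploitable by $1/4$ for $e^{n/(16p)}/(7\sqrt n)$ rounds.

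For internal regret, Corollary 1 is precise enough to recover a leading constant.

**Theorem 6.** *Fix $n$, $1<p\le2$, and an exact $(\Phi_{INT},f)$-regret-matching algorithm with the polynomial link and sampled regrets. As $T\to\infty$, some adversary forces*
$$\mathbb E\,I_T\ge(1-o(1))\big(\tfrac p2(n-1)T\big)^{1/p}.$$
*Another forces expected swap regret at least $(1-o(1))(n-1)(pT/2)^{1/p}$.*

The case $p=2$ is the fixed-point procedure of Hart and Mas-Colell [2]. By (1), its worst-case internal regret is $(1+o(1))\sqrt{(n-1)T}$. Its swap regret is at most $\sqrt n\,Z_T$, so its worst-case swap regret lies asymptotically between $(n-1)\sqrt T$ and $\sqrt{n(n-1)T}$.

### 4.2 Exponential Link

Theorem 2 does not depend on the link, and it also shows that the first term of (3) is essentially attained.

**Theorem 7.** *Fix $n$ and $\Phi$, and consider exact $(\Phi,f)$-regret-matching with the exponential link. As $\eta\to0$ and $\eta T\to\infty$, some adversary forces $\mathbb E\,I_T\ge(1-o(1))\,\eta^{-1}\ln(|\Phi|-1)$.*

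We can now compare the links under the same estimator. The softmax satisfies $\|g(x)-g(x')\|_1\le\eta\|x-x'\|_\infty$, so the regressor of Corollary 2 has $E\le\eta T(D-1)$. With $\eta=\sqrt{n\ln n/(2TD)}$, bound (3) gives average swap regret at most $\sqrt{8n\ln n/K}$.

To guarantee average swap regret $\epsilon\le cn^{-7}$, the exponential link thus needs $K=O(n\ln n/\epsilon^2)$ fits. The standard polynomial link can still fail at $K=\Omega(n^{n-1}/\epsilon^2)$. For $\Phi_{SWAP}$ and worst-case rewards, this answers the question raised in [5] in favour of the exponential link, even though the polynomial error term sits under a root.

## Appendix A: Existing Results

Besides textbook martingale facts and Hoeffding's inequality, we use the following.

**Lemma 1** (Burkholder [16, Theorem 3.1]). *For martingale differences $X_1,\dots,X_k$ and $\lambda>0$,*
$$\lambda\Pr\Big[\sum_tX_t^2>\lambda^2\Big]\le3\,\mathbb E\Big|\sum_tX_t\Big|.$$

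**Lemma 2** (Paley–Zygmund and Hölder). *If $\mathbb EX^2=\sigma^2>0$ and $\mathbb EX^4\le3\sigma^4$, then $\Pr[|X|\ge\sigma/2]\ge3/16$ and $\mathbb E|X|\ge\sigma/\sqrt3$.*

## Appendix B: Proofs

We write $h(x)=(x^+)^{p-1}$, and $e_a$ for the indicator of action $a$.

### Proof of Theorem 1

The function $G$ is convex and has a subgradient $\nabla G(x)$ that is a nonnegative multiple of $f(x)$. For the polynomial link, take $\nabla G(x)=0$ when $x\le0$. With $\rho_t=R_t-R_{t-1}$, convexity gives
$$G(R_t)\ge G(R_{t-1})+d_t,\qquad d_t=\nabla G(R_{t-1})\cdot\rho_t.$$
If $Y=0$ then $d_t=0$. Otherwise, given the history and $r_t$, the mean of $Y\cdot\rho_t$ is $\|Y\|_1(q_tM-q_t)\cdot r_t=0$. So the $d_t$ are martingale differences, and they vanish when $w_t=q_t$.

For the polynomial link, $\|\nabla G\|_{p/(p-1)}\le1$ and $\|\rho_t\|_p\le\mu(\Phi)^{1/p}$. For the exponential link, $\|\nabla G\|_1=1$ and $\|\rho_t\|_\infty\le1$. In both cases $|d_t|\le\ell$. The sum of the $d_t$ over $t_0<t\le\tau$ therefore has mean zero and variance at most $\ell^2N$. Chebyshev's inequality finishes the proof. ∎

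### Proof of Theorem 2

Set
$$\kappa=2\lceil24n^2/\theta^2\rceil,\qquad B=3n\kappa S,\qquad L=\kappa B.$$
The adversary stops as soon as $I_t\ge S$. Every entry of $P$ is thus at most $S+1\le2S$ throughout.

**Pruning.** Run phases $j=1,\dots,m$. In phase $j$ the reward is
$$r(b)=\begin{cases}0&b<j,\\1&b=j,\\1-1/\kappa&b>j,\end{cases}$$
except that $r(0)=1-1/\kappa$ in phase $m$. Phase $j$ ends once action $j$ has received total weight at least $L$ within it. That weight is then at most $L+1$. All other weight is small, as follows.

- *Early weight.* Let $b>j$. The entry $P(b,j)$ does not change before phase $j$. In phase $j$ it rises by $1/\kappa$ per unit of weight on $b$, so $b$ receives weight at most $3\kappa S$ there. In total, $b$ receives at most $B$ before its own phase.
- *Action $0$.* In every phase, each unit of weight on $0$ raises $P(0,m)$ by at least $1/\kappa$. So action $0$ receives at most $3\kappa S\le B$.
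- *Late weight.* Let $1\le a<m$. The entry $P(a,m)$ does not change before phase $a$, and falls by at most $B+1$ during it. Afterwards it rises by at least $1/2$ per unit of weight on $a$. So $a$ receives at most $2(B+1+3S)\le4B$ after its own phase.

Each round has total weight one, so pruning takes at most $m(L+1)+5nB$ rounds. Suppose it finishes without the adversary stopping.

A blocked entry $P(a,b)$ is below $S$ when phase $a$ starts. It falls by at least $L$ in that phase, and later rises by at most $4B$. Hence
$$P(a,b)\le-L+5B\qquad\text{for every blocked pair}.\tag{4}$$

Now read $a+1$ modulo $n$. For $1\le a<m$, the entry $P(a,a+1)$ falls only in phase $a$, by at most $B+1$. The entry $P(m,0)$ falls by at most $B$ before phase $m$ and by at most $B+1$ during it. The entry $P(0,1)$ falls by at most $B$. Hence
$$P(a,a+1)\ge-3B\qquad\text{for every }a.\tag{5}$$

**Steering.** Let $\omega_m=2n/\theta$, and let $\omega_a=1$ for $a\ne m$. Define $V=\sum_a\omega_aP(a,a+1)$. Before each round, compute $u_a=\omega_aq(a)$ from the learner's next distribution $q$. Note that $\max_au_a\ge1/n$.

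If $\min_au_a\ge\frac12\max_au_a$, stop. Otherwise let $i$ maximize $u$ and $j$ minimize it, and let the reward be the indicator of the cyclic arc $\{i+1,\dots,j\}$. Then $r(a+1)-r(a)$ is $1$ at $a=i$, is $-1$ at $a=j$, and is zero elsewhere. The expected increase of $V$ is $u_i-u_j\ge1/(2n)$. Stop in any case after $L/2$ steering rounds.

By (5) and the upper bound $2S$ on entries, $V$ can exceed its initial value by at most $4B\sum_a\omega_a\le12nB/\theta$. By optional stopping, the expected number of steering rounds is at most $24n^2B/\theta$. The probability of reaching $L/2$ rounds is therefore at most $48n^2/(\theta\kappa)\le\theta$.

Outside that event, either $I_\tau\ge S$, or $I_\tau<S$ and $\min u\ge\frac12\max u$. In the second case $q$ satisfies Definition 1. By (4), every blocked entry is still at most $-L/2+5B\le-nS$. All entries are below $S$, so every blocked $\phi$ has $R_\tau^\phi\le-S$.

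The total number of rounds is at most $m(L+1)+5nB+L/2\le nL=3n^2\kappa^2S\le N$. ∎

### Proof of Corollary 1

We first show that a bottleneck concentrates the link output.

**Lemma 3.** *Let $Y\ne0$, and let $q$ be stationary for $M$ and satisfy the inequality in Definition 1. Put $\nu=Y/\|Y\|_1$, and let $\beta$ be the $\nu$-mass of the blocked transformations. Then the identity and $\phi^{(m,0)}$ together have $\nu$-mass at least $1-\theta-2n^2\beta$.*

*Proof.* By stationarity, the flow $F(a,b)=q(a)M(a,b)$ on pairs $a\ne b$ is a circulation. It is therefore a nonnegative combination of simple directed cycles. Each such cycle leaves a given action at most once, and contains a move to a smaller action. So the flow out of any action is at most the total flow on such downward moves:
$$q(a)\big(1-M(a,a)\big)\le F(m,0)+\sum_{(a',b')\text{ blocked}}F(a',b')\le q(m)+\beta.$$
For $a\ne m$, the transformations that move $a$ thus have mass at most $\theta/n+2n\beta$. A transformation that moves none of these $n-1$ actions is the identity, is $\phi^{(m,0)}$, or is blocked. A union bound gives the claim. ∎

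Run the adversary of Theorem 2, and give zero rewards after $\tau$, so that $I_T=I_\tau$. Suppose $\tau$ is a bottleneck and $Z_\tau>0$. The identity and the blocked transformations have zero link output. By Lemma 3, $\phi^*=\phi^{(m,0)}$ has $Y^{\phi^*}\ge(1-\theta)\|Y\|_1$, and in particular it has the largest regret. Therefore
$$Z_\tau^p=\sum_\phi Y^\phi R_\tau^\phi\le\|Y\|_1R^{\phi^*}_\tau\le\frac{(R_\tau^{\phi^*})^p}{1-\theta}.$$
This gives $I_\tau\ge(1-\theta)Z_\tau$, which also holds when $Z_\tau=0$. Theorem 1 and a union bound complete the proof. ∎

### Proof of Theorem 3

We first make the norm large while the pairwise regrets stay small. Fix $H\subset A$ with $|H|=\lfloor n/2\rfloor$. For up to $T_1=\lfloor T/2\rfloor$ rounds, choose $r_t=\mathbf 1_H$ or $r_t=1-\mathbf 1_H$ by a fair coin.

For the analysis, let these rounds run until $T_1$, and draw $\phi$ uniformly from $\Phi_{SWAP}$ independently of the play. The increments
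$$X_t=R^\phi_t-R^\phi_{t-1}=\pm\sum_aw_t(a)\big(\mathbf 1_H(\phi(a))-\mathbf 1_H(a)\big)$$
are martingale differences, because the sign is a fresh coin.

Condition on the play, and let $X_t'$ be the increment for an independent copy of $\phi$. Then $X_t-X'_t=\sum_aw_t(a)\zeta_a$, where the $\zeta_a\in\{-1,0,1\}$ are i.i.d. and symmetric with $\mathbb E\zeta_a^2\ge4/9$. Since $\mathbb E\zeta_a^4\le3(\mathbb E\zeta_a^2)^2$, Lemma 2 applies to this sum and gives $\Pr[|X_t-X_t'|\ge\sqrt v/3]\ge3/16$. Hence
$$\Pr\big[|X_t|\ge\sqrt v/6\big]\ge3/32.$$
The number of rounds with $|X_t|\ge\sqrt v/6$ is at most $T_1$ and has mean at least $3T_1/32$. It therefore exceeds $T_1/32$ with probability at least $1/16$. With $\lambda^2=vT_1/1152$, this gives
$$\Pr\Big[\sum_{t\le T_1}X_t^2>\lambda^2\Big]\ge\frac1{16}.\tag{6}$$
For $C$ large we have $\lambda\ge400$.

Let $\bar Z_t=n^{-n}\|R_t^+\|_1$. Let $t_0$ be the first time that $\bar Z_t\ge\lambda/400$, or $T_1$ if there is none. We claim that this threshold is reached with probability more than $1/32$. If not, (6) holds for the martingale stopped at $t_0$ with $1/32$ in place of $1/16$. That martingale has mean zero, so Lemma 1 gives
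$$\mathbb E\bar Z_{t_0}=\tfrac12\,\mathbb E|R^\phi_{t_0}|\ge\lambda/192.$$
But $\bar Z_t$ changes by at most one per round, so $\bar Z_{t_0}\le\lambda/400+1\le\lambda/200$. This contradiction proves the claim. When the threshold is reached, Jensen's inequality gives $Z_{t_0}\ge n^{n/p}\lambda/400$.

Now take $\theta=1/4$ and $S=\lfloor c_1T/n^7\rfloor$. Since $v\ge1/n$, a small absolute constant $c_1$ ensures $N\le(\lambda/1600)^2$. Then $N\le T/2$ and $\sqrt{N/\theta}\le\lambda/800$. For $C$ large we also have $S\ge8\sqrt{nT}$.

Each $P_t(a,b)$ is a martingale with increments bounded by $w_t(a)$, so $\sum_{a,b}\mathbb EP_{t_0}(a,b)^2\le nT$. Thus all entries are at most $S$ in absolute value, except with probability $1/64$.

Apply Corollary 1 from time $t_0$. With probability at least $(1/32-1/64)/2$,
$$I_T\ge\min\big\{S,\ \tfrac34n^{n/p}\lambda/800\big\}.$$
Since $I_T\ge0$ always, the theorem follows. ∎

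### Proof of Theorem 4

For $\Phi_{SWAP}$ and fixed $a$, the probability $M(a,b)$ is a nondecreasing function of $P(a,b)$. In particular, $M(a,b)\ge1/n$ whenever $P(a,b)$ is largest in its row.

Relabel so that $0$ and $1$ are the two least likely actions under $q_1$, and call the others *spectators*. Put $y^*=\lfloor(T/144)^{1/p}\rfloor$ and $\Lambda=y^*+1$.

**Removing the spectators.** In rounds $t\le J$, give reward $2^{t-J-2}(e_0+e_1)$, stopping once $0$ and $1$ are played consecutively. The first action is a spectator with probability at least $1/3$. After that, $Y\ne0$ and columns $0$ and $1$ of $P$ are equal and largest in every row, so $q(0)=q(1)\ge1/n$. For a suitable $J=J(n)$, both events occur with probability at least $1/4$. Assume they do.

For each of the $n^{n-2}$ maps $\psi$ from the spectators to $A$, let $s_\psi=\sum_{a\ge2}P(a,\psi(a))\ge0$. Put $s=\max_\psi s_\psi\in(0,1/2]$. Because the rewards doubled, $P(0,b)$ and $P(1,b)$ are below $-s$ for every spectator $b$. So the following invariant holds:

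> No transformation that sends $0$ or $1$ to a spectator has positive regret.

While it holds, $\{0,1\}$ is closed under $M$, and every spectator moves to $0$ with probability at least $1/n$. Spectators are therefore not played, and their rows stay fixed. Write $x=P(0,1)$ and $y=P(1,0)$, both currently zero. Stationarity reads $q(0)W_{01}=q(1)W_{10}$, where
$$W_{01}=\sum_\psi\big[h(x+s_\psi)+h(x+y+s_\psi)\big],\qquad W_{10}=\sum_\psi\big[h(y+s_\psi)+h(x+y+s_\psi)\big].$$

Give reward $e_0+e_1$ for $3\Lambda$ rounds. Here $q(0)=q(1)=1/2$, so with probability $1-o(1)$ both actions are played at least $\Lambda$ times. The rewards in the next step are constant on $A\setminus\{0\}$. They keep $P(0,b)\le x-\Lambda$ and $P(1,b)\le-\Lambda$ for every spectator $b$. The invariant thus persists while $x\le0$ and $y\le y^*$.

**Growing $y$.** Give rewards $e_0$, $e_0$, and $se_0$. Since $y\ge x$ implies $q(0)\ge1/2$, the actions played are $1,0,0$ with probability at least $1/8$. Then $y=1$ and $u:=x+y+s=0$.

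From now on give $1-e_0$ when $u=0$, and $e_0$ when $u\ge1$. When $u=0$ we have $W_{01}=0<W_{10}$, so the learner plays $0$ and $u$ becomes $1$. When $u\ge1$, playing $0$ lowers $x$ by one and playing $1$ raises $y$ by one. Thus $u$ remains a nonnegative integer, $y$ never falls, and $x\le-s$.

When $u\ge1$ we have $W_{01}\ge n^{n-2}/2$ and $W_{10}\le4n^{n-2}y^{p-1}$, so $q(1)\ge y^{1-p}/9$. Every round with $u=0$ is followed by one with $u=1$. The expected time to reach $y=y^*$ is therefore at most $18(y^*)^p\le T/8$, and with probability at least $1/2$ this takes at most $T/4$ rounds.

At that time, the $n^{n-2}$ transformations with $\phi(0)=\phi(1)=0$ give $Z\ge n^{(n-2)/p}y^*$. All entries of $P$ are at most $S=\lceil n^nT^{1/p}\rceil$ in absolute value. Apply Corollary 1 with $\theta=1/4$. For fixed $n$ and $p$ we have $N=o(T)$ and $\sqrt N=o(T^{1/p})$. The overall success probability is bounded below by an absolute constant, which proves the theorem. ∎

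### Proof of Corollary 2

Hold the reward fixed over each block of $D$ rounds, and let $w_j$ be the empirical distribution of the actions in block $j$. Its conditional mean is the distribution played in that block. Its support has size at most $\min\{D,n\}$, so $\|w_j\|_2^2\ge1/\min\{D,n\}$.

The vectors $R_{jD}/D$ are the regrets of a $K$-round ODP with these weights. The polynomial link is homogeneous, so the learner is exact in that ODP. Apply Theorem 3 with horizon $K$ and multiply by $D$. ∎

### Proof of Theorem 5

Let $\phi$ be uniform on $\Phi_{SWAP}$, so that the values $r(\phi(a))$ are independent fair bits. Then $R_1^\phi$ is a sum of $n$ independent signs divided by $2n$. By Theorem 1, Jensen's inequality, and Lemma 2,
$$n^{-n/p}Z_t\ge n^{-n/p}Z_1\ge\mathbb E_\phi(R_1^\phi)^+\ge\frac1{7\sqrt n}.\tag{7}$$
In particular, $Y\ne0$ after the first round.

Write $Q_a=\sum_{s\le t}q_s(a)$, so that $P_t(a,b)=Q_a(r(b)-r(a))$. Then $M(a,b)$ depends on $b$ only through $r(b)$. Every stationary distribution is therefore constant on each half of $A$. It follows that $Q_a\le2t/n$ and $\sum_aQ_a^2\le2t^2/n$.

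Let the learner's average reward be $1/2+\Delta$, so that its average external regret is $1/2-\Delta$. We may assume $\Delta>0$. Since
$$R_t^\phi=\sum_aQ_a\big(r(\phi(a))-\tfrac12\big)-\Delta t,$$
Hoeffding's inequality gives $\Pr_\phi[R_t^\phi>0]\le e^{-n\Delta^2}$. Also $R^\phi_t\le t$, so $n^{-n/p}Z_t\le te^{-n\Delta^2/p}$. Comparing with (7) gives $\Delta^2\le p\ln(7t\sqrt n)/n$. ∎

### Proof of Theorem 6

We first use only the rewards $e_0$ and $1-e_0$. Then $P(0,b)=x$ is the same for all $b\ne0$, and the only other nonzero entries are $z_b=P(b,0)$. All of these are integers. Stationarity reads
$$q(0)\,h(x)=q(b)\,h(z_b)\qquad\text{for all }b\ne0.\tag{8}$$

**Start-up.** Until $x=1$, give $1-e_0$ if $q(0)\ge1/2$, and $e_0$ otherwise. Then $x+\sum_bz_b$ is a submartingale with steps $\pm1$. By (8), an action with $z_b\ge1$ is not played while $x\le0$, so this submartingale is at most $n$. Stopped when $x=1$, it converges almost surely. Since its steps have size one, $x=1$ is reached almost surely.

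From then on give $e_0$ when $x=1$, and $1-e_0$ when $x=0$. While $x=1$ and some $z_b\le0$, equation (8) forces the learner to play such an action $b$, which raises $z_b$. After finitely many rounds, every $z_b$ equals $1$.

**Growth.** Count time $t$ from this point. When $x=0$ the learner plays $0$, and $x$ becomes $1$. When $x=1$ we have $q(b)=q(0)z_b^{1-p}$ and $q(0)\ge1/n$. Playing $b$ raises $z_b$, and playing $0$ resets $x$ to zero. Hence every $z_b$ tends to infinity almost surely, and $q(0)\to1$.

In a round with $x=1$, the increment of $z_b^p$ has conditional mean
$$q(0)\,z_b^{1-p}\big((z_b+1)^p-z_b^p\big),$$
which is bounded and tends to $p$. Its conditional variance is $O(z_b^{p-1})$. The bound on the mean gives $\mathbb Ez_b^p=O(t)$, which has two consequences:

- The martingale part of $z_b^p$ has variance $O(t^{2-1/p})=o(t^2)$.
- The value of $x$ alternates except in $\sum_b(z_b-1)$ rounds, which is $o(t)$ in probability.

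Therefore $z_b^p/t\to p/2$ in probability. The swap regret is at least $\sum_bz_b$, which proves the second claim.

For the first claim, fix $\theta$ and run this adversary until round $t_0=\lfloor(1-\theta)T\rfloor$. With probability $1-o(1)$, we have $Z_{t_0}^p=(1+o(1))\frac p2(n-1)t_0$ and all entries are at most $S=\lceil(nT)^{1/p}\rceil$ in absolute value. Here $N=o(T)$ and $\sqrt N=o(T^{1/p})$, so Corollary 1 gives
$$\mathbb E\,I_T\ge(1-o(1))(1-2\theta)(1-\theta)^2\big(\tfrac p2(n-1)T\big)^{1/p}.$$
Letting $\theta\to0$ completes the proof. ∎

### Proof of Theorem 7

Fix $\theta$, and apply Theorem 2 with $t_0=0$ and $S=\lceil\eta^{-1}\ln(2n^2|\Phi|/\theta)\rceil$. Give zero rewards after $\tau$. Since $N=O(1/\eta)$, eventually $N\le T$.

If $I_\tau\ge S$, the claimed level is already reached. Otherwise, suppose $\tau$ is a bottleneck. The identity has link output $1$, so the blocked mass in Lemma 3 satisfies $\beta\le|\Phi|e^{-\eta S}\le\theta/(2n^2)$. On the event of Theorem 1, Lemma 3 gives
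$$1+e^{\eta I_\tau}\ge(1-2\theta)\,e^{\eta G(R_\tau)}\ge(1-2\theta)\,|\Phi|\,e^{-\eta\sqrt{N/\theta}}.$$
One of these two conclusions holds with probability at least $1-2\theta$, and $\eta\sqrt{N/\theta}\to0$. Letting $\theta\to0$ proves the theorem. ∎
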